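# Matching Flexible Loads Online with Exactly the Oracle's Grid Energy under Natural Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dynamic matching market of Muthirayan, Parvania and Khargonekar, in which unit loads of differing criticality are served from free renewable supply or from the grid at a fixed price. We ask whether an online platform can be as self-sufficient as the welfare-optimal oracle, and how much welfare this costs. Deadlines are taken to be *natural*: a load may wait as long as its willingness to pay is positive. We give a deterministic algorithm that needs no statistical information. On every sample path it buys exactly as much grid energy as the oracle, and its welfare falls short by at most the oracle's grid bill. This yields the optimal ratios for total cost, which are $2$ without randomization and $e/(e-1)$ with it.

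We then consider balanced, light-tailed i.i.d. markets over long horizons, with fluctuations of at least one load and of small relative size $\varepsilon$. Suppose that the share of loads with criticality below $x$ is of order $x^\alpha$, where $\alpha>1/2$. Then every online algorithm loses, in expectation, a constant fraction of the oracle's grid bill, and the smallest possible deviation from optimality is $\Theta(\varepsilon^{2\alpha/(2\alpha-1)})$.

## I. Introduction

A distribution system can absorb fluctuations in wind and solar output by making some of its customers wait. A platform that does so has two aims: it should create welfare, and it should import little from the upstream grid. Uncertainty sets these aims against each other. Early purchases may turn out to be unnecessary, while late purchases make customers wait for renewable energy that never comes.

Muthirayan, Parvania and Khargonekar [1] model this situation by giving each load a *criticality*, the rate at which its willingness to pay declines. They motivate the platform by local self-sufficiency and evaluate it by comparing its welfare with that of an oracle. We ask how the two are connected. Can an online platform import just what the oracle imports and still come close in welfare? And how much of the unavoidable welfare gap is explained by the oracle's imports?

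### A. Related Work

For arbitrary deadlines, [1] bounds the deviation from optimality by $O(\sigma)$ when mean supply exceeds mean demand. Here $\sigma$ is the combined standard deviation, and the constant depends on the gap between the means. In the opposite case the bound has an offset and requires later loads to be more critical. Neely et al. [2] trade purchase cost against delay without statistical information. Jeon et al. [3] prove asymptotic optimality of a pricing rule for large energy communities under traffic conditions.

The problem with a single load is ski rental, whose optimal ratios are $2$ and $e/(e-1)$ [4]. Lu and Chen [5] split a problem with identical servers into ski rental problems by a last-in-first-out rule, and the same device applies to loads of equal criticality. In scheduling terms, unequal criticalities give weighted flow time with rejection, for unit jobs and unknown capacity. Bansal et al. [6] obtain the ratio $2$ for *unweighted* jobs of arbitrary size with a common rejection penalty. For arbitrary weights and penalties, the guarantees of [6], [7] require a faster processor. We know of no earlier exact ratio for weighted unit jobs with a common penalty.

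Spencer et al. [8] quantify the value of future information in a single-class queue. Regret exponents governed by the mass of marginal types appear in allocation problems with a fixed budget [9], [10]. Our lower bound shares with those works the idea of confronting one decision with two possible futures.

We also borrow three techniques. The exchange argument in Appendix A is the gross substitutes property [11] of matchings, and the telescoping there is the be-the-leader argument [12]. The randomization over a family of deterministic rules follows [13].

### B. Contribution and Paper Structure

Our algorithm keeps waiting exactly those loads that an oracle would keep if it expected unlimited renewable supply at the next step. This oracle continually revises its past decisions. We show that the platform can reproduce the effect of each revision by a purchase in the present. Under natural deadlines this gives the sample-path guarantee (Theorem 1) and the optimal cost ratios (Theorem 2) for arbitrary criticalities.

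Under the stochastic assumptions of Section II, we bound the oracle's imports uniformly up to exact balance (Theorem 3). We then prove a matching welfare loss for all online algorithms near balance (Theorem 4). Theorem 5 gives an upper bound with no offset when demand exceeds supply.

Section II describes the model and Section III states the results. Section IV works through examples, and Section V concludes. All proofs are in the appendices.

## II. Generation and Flexible Load Models

### A. Supply Model

The market runs at steps $t=1,\dots,T$. At step $t$, distributed renewable sources (D-RES) provide an integer number $S_t\ge0$ of free units, which cannot be stored. Grid supply (GS) is unlimited and costs $c$ per unit.

### B. Flexible Load Model

At step $t$, $n_t$ unit loads arrive. Let $\mathcal K_t$ be the set of loads that have arrived by step $t$. Load $k$ has arrival time $a^k$, deadline $d^k\le T$ and criticality $b^k>0$. It must be served at some $t\in[a^k,d^k]$, where its utility is
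$$\pi^k_t=c-b^k(t-a^k)>0 .$$

**Definition 1.** Let $0<\theta\le c$. Deadlines are *$\theta$-loose* if $b^k(d^k+1-a^k)\ge\theta$ whenever $d^k<T$. They are *natural* if they are $c$-loose.

Thus a $\theta$-loose deadline lets a load wait as long as it has lost less than $\theta$ of its utility. Natural deadlines are the longest that the model permits.

Theorems 1 and 2 need no probabilistic assumption. Theorems 3–5 use the following two, with a fixed constant $\Lambda\ge1$.

**(A1)** The sequences $(n_t)$ and $(S_t)$ are i.i.d. and independent of each other. They have means $\mu_n,\mu_s$ and combined standard deviation $\sigma=(\sigma_n^2+\sigma_s^2)^{1/2}\ge1$. Moreover,
$$\mathbb E\,e^{|n_t-\mu_n|/(\Lambda\sigma)}\le2,\qquad \mathbb E\,e^{|S_t-\mu_s|/(\Lambda\sigma)}\le2 .$$

**(A2)** The criticalities are i.i.d. and independent of these sequences. For some $\alpha>1/2$,
$$\Lambda^{-1}x^\alpha\le\mathbb P\{b^k\le cx\}\le\Lambda x^\alpha\qquad(0\le x\le1).$$

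We measure randomness relative to the size of the market, and write
$$\varepsilon=\frac{\sigma}{\min\{\mu_n,\mu_s\}},\qquad r=\frac{2\alpha}{2\alpha-1},\qquad T_\varepsilon=\varepsilon^{-2/(2\alpha-1)} .$$

## III. Online Matching Algorithm

Suppose that an algorithm $M$ serves load $k$ at time $t_k$ and buys $G[M]$ grid units in total. Its waiting cost, total cost and welfare are
$$L[M]=\sum_k b^k(t_k-a^k),\qquad C[M]=L[M]+cG[M],\qquad W[M]=c|\mathcal K_T|-C[M].$$
The oracle $M_o$ maximizes $W$ with knowledge of the whole realization. We break its ties in favor of buying more, and call $cG[M_o]$ its *grid bill*. As in [1], the competitive ratio is $\mathrm{CR}=\mathbb E W[M]/\mathbb E W[M_o]$. We call $1-\mathrm{CR}$ the deviation from optimality.

Let $V(\theta)$ be the offline minimum of $L+\theta G$ when the only deadline is $T$. Let $g(\theta)$ be the largest value of $G$ among the minimizers. The function $V$ is nondecreasing, concave and piecewise linear, with $V(0)=0$ and left derivative $g$.

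A minimizer that buys $g(\theta)$ units gives every load a waiting cost below $\theta$. Hence $C[M_o]\ge V(c)$ always, and under natural deadlines $C[M_o]=V(c)$ and $G[M_o]=g(c)$.

### A. Online Algorithm for Arbitrary Generation and Loads

Rank the loads by decreasing criticality, breaking ties by order of arrival. For a set $A$ of loads, imagine that only $A$ arrives, nothing is bought, and D-RES always goes to the highest-ranked loads present. Let $Q_t(A)$ be the set still waiting at the end of step $t$.

The *hindsight problem* $P_t$ assigns each load of $\mathcal K_t$ one of three options:

- it is matched to its own renewable unit of some step $v\in[a^k,t]$, at cost $b^k(v-a^k)$;
- it is *written off*, at cost $\theta$;
- if $t<T$, it may be *held*, at cost $b^k(t+1-a^k)$.

Total cost is minimized, and ties are broken in favor of writing off more loads. This is a minimum-cost matching problem on data known at step $t$. It ignores what the platform actually did.

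> **Matching Algorithm $M(\theta)$.** Set $R_0=\emptyset$. At each step $t$:
>
> 1. Solve $P_t$ subject to writing off every load of $R_{t-1}$. Let $R_t$ be the set written off, and put $H_t=Q_t(\mathcal K_t\setminus R_t)$.
> 2. Give the $S_t$ units of D-RES to the highest-ranked active loads.
> 3. Serve from GS every remaining active load that is not in $H_t$.

**Theorem 1.** *Let the deadlines be $\theta$-loose. On every realization, $M(\theta)$ meets all deadlines and satisfies*
$$G[M(\theta)]=g(\theta),\qquad L[M(\theta)]\le V(\theta),\qquad W[M(\theta)]\ge W[M_o]-c\,g(\theta).$$
*In particular, under natural deadlines,*
$$G[M(c)]=G[M_o],\qquad W[M(c)]\ge W[M_o]-c\,G[M_o].\tag{1}$$

Appendix A contains the proof. By (1), $M(c)$ is exactly optimal on every realization on which the oracle imports nothing.

Some condition on deadlines is necessary for (1). Let two loads arrive at step 1, with $(b,d)=(c/8,2)$ and $(c/4,3)$. Let $S_1=1$, and let one more unit come at either step 2 or step 3. The oracle buys nothing in either case, but it serves a different load first. No online algorithm is optimal in both cases.

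**Theorem 2.** *Let the deadlines be natural. On every realization, $C[M(c)]\le2C[M_o]$. If $\theta$ is drawn once from the density $e^{\theta/c}/(c(e-1))$ on $(0,c)$, then*
$$\mathbb E_\theta\, C[M(\theta)]\le\frac{e}{e-1}\,C[M_o].$$
*No deterministic online algorithm guarantees a constant below $2$. No online algorithm guarantees a constant below $e/(e-1)$, even for the ratio of expected costs under known i.i.d. inputs.*

Appendix B contains the proof. The lower bounds use a single criticality, so differences in criticality do not worsen either ratio.

### B. The Case $\mu_n\le\mu_s$

**Theorem 3.** *Assume (A1), (A2), $\theta$-loose deadlines and $\mu_n\le\mu_s$. There are $K,\varepsilon_0>0$, depending only on $\alpha$, $\Lambda$ and $\theta/c$, such that for $\varepsilon\le\varepsilon_0$ and $T\ge T_\varepsilon$ the algorithm $M(\theta)$ satisfies*
$$\mathbb E\,G[M(\theta)]\le K\mu_nT\varepsilon^{r},\qquad \mathrm{CR}\ge1-K\varepsilon^r .$$

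The proof, in Appendix C, uses only the lower bound in (A2). If that bound holds with an exponent at most $1/2$, then it holds with every $\alpha>1/2$. The long-run deviation is then smaller than every power of $\varepsilon$.

**Theorem 4.** *Assume (A1), (A2), natural deadlines and $0\le\mu_s-\mu_n\le\mu_n\varepsilon^r$. There are $\kappa,K,\varepsilon_0>0$, depending only on $\alpha$ and $\Lambda$, such that for $\varepsilon\le\varepsilon_0$ and $T\ge KT_\varepsilon$ every online algorithm $M$ satisfies*
$$\mathbb EW[M_o]-\mathbb EW[M]\ge\kappa\, c\,\mu_nT\varepsilon^r .$$
*The algorithm may be randomized and may know all distributions. Consequently,*
$$\inf_M\big(\mathbb EW[M_o]-\mathbb EW[M]\big)=\Theta\big(c\,\mathbb EG[M_o]\big),\qquad \inf_M(1-\mathrm{CR})=\Theta(\varepsilon^r),$$
*and $M(c)$ attains both orders.*

Appendix D contains the proof. The exponent has a simple interpretation. In $\tau$ steps, about $\mu_n\tau^{1-\alpha}$ loads arrive that can afford to wait $\tau$ steps, and net demand fluctuates by about $\sigma\sqrt\tau$. The two quantities agree at $\tau=T_\varepsilon$. Slower fluctuations must be met from the grid, at about $\sigma/\sqrt{T_\varepsilon}=\mu_n\varepsilon^r$ units per step.

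Every $r>1$ occurs for some $\alpha$. Thus no rate above $1$ holds for all criticality distributions.

### C. The Case $\mu_n\ge\mu_s$

As in algorithm $M_2$ of [1], we cover the mean shortfall $\delta=\mu_n-\mu_s$ separately. Draw independent $\xi_t\in\{\lfloor\delta\rfloor,\lceil\delta\rceil\}$ with mean $\delta$. Algorithm $M^+(\theta)$ runs $M(\theta)$ on the supply $S_t+\xi_t$, and buys from GS whichever added units it uses.

**Theorem 5.** *Assume (A1), (A2), $\theta$-loose deadlines and $\mu_n\ge\mu_s$. There are $K,\varepsilon_0>0$, depending only on $\alpha$, $\Lambda$ and $\theta/c$, such that for $\varepsilon\le\varepsilon_0$ and $T\ge T_\varepsilon$ the algorithm $M^+(\theta)$ satisfies*
$$1-\mathrm{CR}\le K\cdot\begin{cases}\varepsilon^{r},&\alpha>1,\\ \varepsilon^2\log(1/\varepsilon),&\alpha=1,\\ \varepsilon^{1+1/\alpha},&1/2<\alpha<1.\end{cases}$$

Appendix E contains the proof. For $\alpha>1$ and natural deadlines, Theorem 4 shows that this is the best order valid for all $\mu_n\ge\mu_s$. We do not prove that it is sharp for $\alpha\le1$.

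## IV. Case Study

The first example can be checked by hand. Let $c=9$ and $T=20$, with natural deadlines. Two loads of criticality 4 arrive at step 1, and one load of criticality 2 arrives at each later step. On path A, $S_3=2$ and all other $S_t$ equal 1. On path B, all $S_t$ equal 1. The table gives total costs, with grid units in parentheses.

| Path | $M_1$ of [1] | $M_1$ without its step 3 | $M(c)$ | $M_o$ |
|---|---|---|---|---|
| A | 13 (1) | 6 (0) | 6 (0) | 6 (0) |
| B | 13 (1) | 49 (1) | 17 (1) | 9 (1) |

On path B, the cost of writing nothing off in $P_1,\dots,P_4$ is $4,6,8,10$. At step 4 the hindsight problem therefore writes off a load from step 1, which the platform has already served. The platform obtains the same effect by buying for the load that has just arrived.

For a stochastic example, let $n_t$ and $S_t$ be Poisson with the same large mean $\mu$. Let criticalities be uniform on $(0,c)$, with natural deadlines. Then $\varepsilon^2=2/\mu$ and $r=2$. For $T\ge K\mu$, the algorithm $M(c)$ imports $\Theta(1)$ units per step on average and loses $\Theta(c)$ per step against the oracle. No online algorithm has a loss of smaller order. Serving every load on arrival imports $\Theta(\sqrt\mu)$ units per step.

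## V. Conclusion

Under natural deadlines, a platform without forecasts can import exactly what the oracle imports, while losing no more welfare than those imports cost. In balanced markets satisfying (A1) and (A2), with small relative noise and a long horizon, this loss is optimal up to a constant factor. Its exponent is set by the share of very patient loads. The sharp uniform rate under excess demand remains open for $\alpha\le1$.

## Appendix A: Proof of Theorem 1

*Step (i): The priority rule.* For an interval $I$ of steps, let $Y^A_\beta(I)$ be the number of loads of $A$ with $b^k>\beta$ that arrive in $I$, minus the supply in $I$. We omit $A$ when it contains all loads.

Let $q_t^\beta(A)$ count the loads of $Q_t(A)$ with $b^k>\beta$. These loads are unaffected by less critical ones, so
$$q^\beta_t(A)=\big(q^\beta_{t-1}(A)+Y^A_\beta(t-1,t]\big)^+=\max_{0\le u\le t}Y^A_\beta(u,t].\tag{2}$$
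Every allocation of D-RES to $A$ leaves at least this many such loads waiting. Since $b^k=\int_0^\infty\mathbb I\{b^k>\beta\}\,d\beta$, problem $P_t$ amounts to minimizing
$$f_t(A)+\theta|\mathcal K_t\setminus A|,\qquad f_t(A)=\sum_{v\le t}\int_0^\infty q_v^\beta(A)\,d\beta,$$
over $A\subseteq\mathcal K_t$. When $t=T$ we also require $Q_T(A)=\emptyset$.

Induction on $t$ shows that $A\subseteq A'$ implies $Q_t(A)\subseteq Q_t(A')$. By (2), one additional load raises $q^\beta_t$ by at most one. For any sets $A,A'$ and times $u\le v\le t$,
$$Y_\beta^A(u,t]+Y_\beta^{A'}(v,t]\le Y_\beta^{A\cup A'}(u,t]+Y_\beta^{A\cap A'}(v,t].$$
Applying this to the maximizers in (2) shows that $q_t^\beta$, and hence $f_t$, is supermodular in $A$.

*Step (ii): The set $A_t=\mathcal K_t\setminus R_t$ is optimal for the unconstrained problem $P_t$.* This is clear for $t=1$. Assume it for $t-1$. Fix $\theta'<\theta$ so close to $\theta$ that minimizing at price $\theta'$ implements our tie-breaking rule in all the finitely many problems considered.

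Consider matchings between $\mathcal K_t$ and the renewable units of steps up to $t$, in which each unmatched load pays a penalty. Problem $P_t$ has penalties $z'_k=\min\{\theta',b^k(t+1-a^k)\}$ if $t<T$, and $z_k'=\theta'$ if $t=T$. Compare these with
$$z_k=\min\{\theta',b^k(t-a^k)\}\le z'_k .$$
Under $z$, the units of step $t$ save nothing and the new loads cost nothing. The matching $x$ found for $P_{t-1}$ is therefore optimal for $z$. Each $k\in R_{t-1}$ is unmatched in $x$ and has $z_k=z'_k=\theta'$, since otherwise holding it would have been cheaper.

Choose a matching $x'$ that is optimal for $z'$ and minimizes $|x\triangle x'|$. Suppose that it matches some $k\in R_{t-1}$. Then $k$ is an endpoint of an alternating path in $x\triangle x'$. Exchange the edges of this path between the two matchings.

The sum of the $z$-cost of the first matching and the $z'$-cost of the second changes by $z'_k-z_k=0$, plus a term $z_j-z'_j\le0$ if the other endpoint is a load $j$. Neither cost can decrease, so both matchings remain optimal. This contradicts the choice of $x'$. Hence some optimal solution of $P_t$ writes off all of $R_{t-1}$.

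*Step (iii): Feasibility.* Suppose that the platform carries exactly $H_{t-1}$ into step $t$, where $H_0=\emptyset$. Put $A^+=\mathcal K_t\setminus R_{t-1}\supseteq A_t$. After D-RES is allocated, the remaining active set is $Q_t(A^+)\supseteq Q_t(A_t)=H_t$. So the platform carries exactly $H_t$ into the next step.

We have $H_T=\emptyset$. For $t<T$, each $k\in H_t$ is held in an optimal solution of $P_t$, so $b^k(t+1-a^k)<\theta$. Definition 1 then gives $d^k\ge t+1$.

*Step (iv): The platform buys exactly $|R_t|-|R_{t-1}|$ units at step $t$.* It buys $q_t^0(A^+)-q_t^0(A_t)$ units, which is at most $|A^+\setminus A_t|=|R_t|-|R_{t-1}|$.

Suppose that the inequality is strict. By supermodularity, some $k\in A^+\setminus A_t$ has $Q_t(A_t+k)=Q_t(A_t)$. Then
$$f_t(A_t+k)-f_t(A_t)=f_{t-1}(A_t+k)-f_{t-1}(A_t)\le f_{t-1}(A^+)-f_{t-1}(A^+-k)<\theta .$$
The last difference is zero if $a^k=t$. Otherwise it is below $\theta$ by the optimality of $A_{t-1}$ and the tie-breaking rule. Thus $A_t+k$ is feasible and cheaper than $A_t$, a contradiction. Summing over $t$ gives $G[M(\theta)]=|R_T|=g(\theta)$.

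*Step (v): Waiting cost.* Let $V_t$ be the value of $P_t$, with $V_0=0$. Then
$$V_t=f_{t-1}(A_t)+\theta|R_t|+\sum_{k\in H_t}b^k\ \ge\ V_{t-1}+\sum_{k\in H_t}b^k .$$
Summing gives $L[M(\theta)]\le V_T=V(\theta)$. Since $V(\theta)\le V(c)\le C[M_o]$, the welfare bound follows. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 gives $C[M(\theta)]\le V(\theta)+cg(\theta)$. The first bound follows from $cg(c)\le V(c)$. For the second,
$$\int_0^c\big(V(\theta)+cV'(\theta)\big)\frac{e^{\theta/c}}{c(e-1)}\,d\theta=\frac{\big[e^{\theta/c}V(\theta)\big]_0^c}{e-1}=\frac{e}{e-1}V(c).$$

The lower bounds adapt those for ski rental [4]. Take one load with $a=1$ and $b=c/m$, and let $T=m+1$. If no supply appears, a deterministic algorithm buys after waiting some $w\le m-1$ steps. Provide a renewable unit one step later. The cost ratio is at least $(w+m)/(w+1)\ge2-1/m$.

Next let $n_t=1$ and $b^k=c/m$. Let $S_t=m$ with probability $1/m$, and $S_t=0$ otherwise. A step with supply suffices for all active loads.

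Consider a load that finds no supply on arrival. Each step of waiting costs $c/m$ and avoids the price $c$ with probability $1/m$. By backward induction, its expected cost under any online algorithm is at least $c$. If it arrives by step $T-m$, its expected cost to the oracle is
$$\frac cm\sum_{i=0}^{m-1}(1-1/m)^i=c\big(1-(1-1/m)^m\big).$$
Let $T\to\infty$ and then $m\to\infty$. ∎

## Appendix C: Proof of Theorem 3

From now on $c=1$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Let $\tau_\theta=(\theta^\alpha/\varepsilon)^{2/(2\alpha-1)}$. We prove that, for $0<\theta\le1$ and $T\ge T_\varepsilon$,
$$\mathbb E\,g(\theta)\le K\sigma T\min\{1,\tau_\theta^{-1/2}\}=K\sigma T\min\{1,\varepsilon^{r-1}\theta^{-r/2}\},\tag{3}$$
where $K$ depends only on $\alpha$ and $\Lambda$. Apart from the i.i.d. structure, the proof uses only $\sigma\ge1$, the exponential moments in (A1), the lower bound in (A2), and $\sigma/\varepsilon\le\mu_n\le\mu_s$.

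Serving every load on arrival shows that, for any means,
$$\mathbb EW[M_o]\ge T\,\mathbb E\min\{n_t,S_t\}\ge T(1-\varepsilon)\min\{\mu_n,\mu_s\}.\tag{4}$$
Theorem 3 follows from (3), (4) and Theorem 1.

*Step (i): One additional renewable unit lowers $g(\theta)$ by at most one.* Work at a price $\theta'$ as in Appendix A. Take optimal matchings before and after the addition, with smallest symmetric difference. A component that avoids the new unit could be exchanged without changing the sum of the costs, contradicting minimality. So the difference is at most one path, and the sizes of the matchings differ by at most one.

It therefore suffices to add enough supply to make $g(\theta)$ vanish, and to count the added units. Adding $(n_t-S_t)^+$ units at each step proves (3) when $\tau_\theta<1$. Assume now that $\tau_\theta\ge1$.

*Step (ii): Scales and concentration.* Fix $\rho$ with $1/(2\alpha)<\rho<\min\{1,1/\alpha\}$. Put $\gamma=1-\alpha\rho\in(0,1/2)$ and $\zeta=1/2-\gamma$. Let $\tau=2^J$ be the largest power of two not exceeding $\tau_\theta$. For a constant $\omega>0$, define
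$$B=\sigma\sqrt\tau,\qquad \ell_j=2^{-j}\tau\ \ (0\le j\le J),\qquad\beta_0=0,\qquad \beta_j=\omega2^{j\rho}\theta/\tau\ \ (1\le j\le J).$$

Extend the i.i.d. inputs to all integer times. Let $X(I)=\sum_{t\in I}(n_t-S_t)$, and let $N_\beta(I)$ count the arrivals in $I$ with $b^k\le\beta$. Thus $Y_\beta=X-N_\beta$. With $\lambda=2^\alpha\Lambda$, assumption (A2) gives
$$\mathbb EN_{x\theta/\tau}(I)\ge\lambda^{-1}x^\alpha B|I|/\tau\qquad(x\theta\le\tau).\tag{5}$$
If $\mu_n=\sigma/\varepsilon$, the same mean is at most $\lambda x^\alpha B|I|/\tau$.

The Marcinkiewicz–Zygmund and Doob inequalities give, for every $p\ge2$,
$$\Big\|\max_{I'\subseteq I}|X(I')-\mathbb EX(I')|\Big\|_p\le K_p\,\sigma\sqrt{|I|},\tag{6}$$
where $I'$ ranges over intervals. The same bound holds for arrival counts.

Given the number of arrivals in $I$, the variable $N_\beta(I)$ is binomial. Apply Chernoff's bound when that number is at least $3/4$ of its mean. Writing $\nu=\mathbb EN_\beta(I)$, we obtain
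$$\mathbb P\{N_\beta(I)<\nu/2\}\le K_p\Big(\frac{\sigma}{\mu_n\sqrt{|I|}}\Big)^p+e^{-\nu/24}.\tag{7}$$
The fraction in parentheses is at most $\varepsilon$, and also at most $\sigma\sqrt{|I|}/\nu$. For $j\ge1$, $\beta=\beta_j\le1$ and $|I|=\lceil\ell_j/2\rceil$, denote the mean by $\nu_j$. By (5),
$$\nu_j\ge\frac{\omega^\alpha}{2\lambda}B2^{-j\gamma}=\frac{\omega^\alpha}{2\lambda}\sigma\sqrt{\ell_j}\,2^{j\zeta}.\tag{8}$$

*Step (iii): The added supply.* Choose $\omega$ so small that $\omega\sum_{j\ge0}2^{(j+1)\rho-j}<1$. In particular, every $\beta_j\le1$. Define
$$Z_{j,v}=\max_{I\ni v,\ |I|=\ell_j}Y_{\beta_j}(I)^+,\qquad U_{j,v}=\max_{I\ni v,\ |I|\le\ell_j}X(I)^+ .$$
For each $0\le j\le J$, add $Z_{j,v}$ units at every multiple $v$ of $\ell_j$ in $[1,T]$. Also add $U_{0,T}$ units at step $T$.

Every interval of length $\ell_j$ in $[1,T]$ now has $Y_{\beta_j}\le0$. Consequently, for every $A$ and $\beta\ge\beta_j$, the queue $q^\beta(A)$ is never positive on $\ell_j$ consecutive steps. Indeed, if it were zero at $u$ and positive throughout $(u,u+\ell_j]$, then (2) would give $Y_{\beta_j}(u,u+\ell_j]>0$. In particular, $q^0(A)$ has a zero among the last $\ell_0$ steps, and the units added at $T$ ensure that $Q_T(A)=\emptyset$.

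Adding a load to $A$ raises $q^\beta$ by at most one, and only until the enlarged queue next vanishes. Levels $\beta\ge\beta_J$ contribute nothing, because $\ell_J=1$. So $f_T$ increases by at most $\sum_{j<J}\beta_{j+1}\ell_j<\theta$. No load is written off in the enlarged instance.

*Step (iv): Counting.* We have $Z_{j,v}\le U_{j,v}$. Since $\mathbb EX\le0$, (6) gives $\|U_{j,v}\|_p\le K_p\sigma\sqrt{\ell_j}$.

Let $j\ge1$. An interval of length $\ell_j$ containing $v$ contains one of the two intervals of length $\lceil\ell_j/2\rceil$ that begin or end at $v$. Hence $Z_{j,v}>0$ requires either $U_{j,v}>\nu_j/2$, or $N_{\beta_j}<\nu_j/2$ on one of those two intervals. By (7), (8) and $\sigma\ge1$, taking $p\ge2/\zeta$,
$$\mathbb P\{Z_{j,v}>0\}\le K2^{-j\zeta p}+2e^{-\kappa2^{j\zeta}}\le K4^{-j}.$$
The Cauchy–Schwarz inequality gives $\mathbb EZ_{j,v}\le K\sigma\sqrt{\ell_j}\,2^{-j}$, and this also holds for $j=0$. By Step (i) and $T\ge\tau$,
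$$\mathbb Eg(\theta)\le KB+\sum_{j=0}^J\frac T{\ell_j}K\sigma\sqrt{\ell_j}\,2^{-j}\le\frac{K\sigma T}{\sqrt\tau}.$$
This proves (3). ∎

## Appendix D: Proof of Theorem 4

Use the notation of Appendix C with $\theta=1$ and a new value of $\omega$. Now $\mu_n=\sigma/\varepsilon$, the ratio $B/\tau$ is of order $\mu_n\varepsilon^r$, and $-B\le\mathbb EX(0,\tau]\le0$. Fix constants in the following order:

- $D=4\lambda+3$;
- $\omega\ge1$ with $\omega^\alpha\ge4\lambda(D+3)$;
- $\eta\in(0,1/8)$ with $\lambda\eta^\alpha\le8^{-\alpha}/(2\lambda)$, and then $m=4+\lceil2/\eta\rceil$;
- a negative power $h$ of two with $\omega\sum_{j\ge0}2^{(j+1)\rho}\min\{h,2^{-j}\}\le\eta/2$.

The last choice is possible because $\rho<1$. For small $\varepsilon$, the number $h\tau$ is an integer and $\beta_J\le1$.

Call $k$ a *test load* if $\eta/\tau<b^k\le1/(8\tau)$. We show that test loads often face a decision that is wrong with probability bounded away from zero, whichever way it is made.

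*Step (i): Lean blocks.* Call a block $(i\tau,(i+1)\tau]$ *lean* if the following hold.

1. Every subinterval $I$ has $\big|X(I)-DB|I|/\tau\big|\le hB(|I|/\tau)^\gamma$.
2. For $1\le j\le J$, every dyadic subinterval of length $\lceil\ell_j/2\rceil$ has $N_{\beta_j}\ge(D+3)B2^{-j\gamma}$.
3. Every dyadic subinterval of length $h\tau$ has $N_{1/\tau}\le2\lambda hB$.
4. At least $8^{-\alpha}B/(4\lambda)$ test loads arrive in the block.

These events are independent across blocks. We claim that a block is lean with probability at least $\kappa$ when $\varepsilon$ is small.

By Lamperti's invariance principle [14], the centered walk, rescaled by $\tau$ and $B$ and linearly interpolated, converges in law to Brownian motion in the $\gamma$-Hölder norm. This remains true along any sequence of laws satisfying (A1) with $\varepsilon\to0$. Indeed, (6) gives Kolmogorov's tightness criterion uniformly, and Lyapunov's central limit theorem gives the finite-dimensional limits.

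Wiener measure is a Gaussian measure on the closure of the smooth functions in this norm. It therefore charges every open ball centered at a function $u\mapsto au$ [15, Section 3.6]. The slopes needed here lie in the compact set $[D,D+1]$. Passing to subsequences shows that the probability of condition 1 is bounded below.

By (7) and (8), condition 2 fails with probability at most $K\tau(K_p\varepsilon^p+e^{-\kappa\tau^\zeta})$. This tends to zero for large fixed $p$. Each count in conditions 3 and 4 has variance at most $\lambda B+\mathbb P\{b^k\le1/\tau\}^2B^2=o(B^2)$. By the two-sided form of (5) and Chebyshev's inequality, these conditions also hold with probability tending to one. This proves the claim.

Within a run of consecutive lean blocks, every interval $I$ satisfies
$$Y_{1/\tau}(I)\ge hB\quad\text{if }|I|=h\tau,\tag{9}$$
$$Y_{\beta_j}(I)\le-1\quad\text{if }|I|=\ell_j,\ 1\le j\le J.\tag{10}$$
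For (9), $I$ meets at most two blocks and two dyadic intervals of its length, so $Y_{1/\tau}(I)\ge(D-2-4\lambda)hB$. For (10), $X(I)\le(D+2)B2^{-j\gamma}$ and $I$ contains a dyadic interval of length $\lceil\ell_j/2\rceil$. The integer $Y_{\beta_j}(I)$ is therefore negative.

*Step (ii): The backlog is often small.* Let $A_t,R_t,H_t$ refer to $M(1)$. We first observe that
$$q^{1/\tau}(A_t)\ \text{is not positive on }\tau\text{ consecutive steps up to }t.\tag{11}$$
Otherwise, a load of $A_t$ with $b^k>1/\tau$ arrives at the first step of a positive run of length at least $\tau$. By (2), writing it off lowers $q^\beta$ by one on $\tau$ steps, for every $\beta\le1/\tau$. This saves at least $1$, contradicting optimality with our tie-breaking rule.

Group the blocks into consecutive pairs, called *periods*. Suppose that both blocks of a period ending at $t$ are lean. By (11), $q_v^{1/\tau}(A_t)=0$ for some $v$ in the second block. By (2) and (9), at least $hB$ loads arriving in $(v-h\tau,v]$ belong to $R_t$. Step (iv) of Appendix A shows that $M(1)$ buys at least $hB$ units during this period.

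For an arbitrary period, let $X$ be its net demand and let $U$ be the largest $|X(I)|$ over its subintervals. Let $\chi$ indicate that $H_t$ is empty at one of its steps. Supply goes unused only at such steps.

If $\chi=0$, the backlog therefore changes by $X$ minus the purchases. If $\chi=1$, the final backlog is at most $U$. In both cases the change is at most
$$X-hB\,\mathbb I\{\text{both blocks are lean}\}+(2U+B)\chi .$$

Let $N$ be the largest integer with $(2N+m)\tau\le T$, so that $N\ge\kappa T/\tau$. Sum over the first $N$ periods and take expectations. Using $\mathbb EX\le0$, $\|U\|_2\le KB$ and the Cauchy–Schwarz inequality,
$$0\le-\kappa NB+KB\Big(N\sum_{i=1}^N\mathbb E\chi_i\Big)^{1/2}.$$
Hence $\sum_i\mathbb E\chi_i\ge\kappa N$. By Chebyshev's inequality for $U$, there is a constant $\Gamma$ such that
$$\sum_{i=1}^N\mathbb P\{|H_{2i\tau}|\le\Gamma B\}\ge\kappa N.\tag{12}$$

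*Step (iii): Shadow prices.* Linear programming duality for bipartite matching gives
$$V(1)=\max_{y\in[0,1]^T}\Big(\sum_k\phi_k-\sum_tS_ty_t\Big),\qquad \phi_k=\min_{a^k\le t\le T}\{y_t+b^k(t-a^k)\}.\tag{13}$$
Prices above 1 can be truncated because the grid costs 1. In particular, $\phi_k\le1$.

Fix a maximizer $y$. For a schedule that serves load $k$ at $t_k$ and uses $s_t$ renewable units at step $t$, put $\Delta_k=y_{t_k}+b^k(t_k-a^k)-\phi_k$. Then
$$C-V(1)=\sum_k\Delta_k+\sum_t(S_t-s_t)y_t+\sum_{k\text{ served by GS}}(1-y_{t_k}).\tag{14}$$
All terms are nonnegative, so all vanish for the oracle. We take the oracle to buy for $R_T$ on arrival and to serve $A_T$ by priority.

Measure time from the start of some block, and suppose that the blocks covering $(0,n\tau]$ are lean. We claim that
$$y_t\ge1-\eta/2\qquad(2\tau\le t\le(n-1)\tau).\tag{15}$$

If the oracle keeps a load with $b^k>1/\tau$ waiting at the end of step $t$ and serves it at $t'$, then $\Delta_k=0$ gives $y_t\ge y_{t'}+(t'-t)/\tau$. Repeat this until reaching a step $v$ with $q_v^{1/\tau}(A_T)=0$. Then $y_t\ge y_v$. Also $v\le t+\tau$, because prices lie in $[0,1]$.

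By (2) and (9), the oracle buys at some $u\in(v-h\tau,v]$, so $y_u=1$. It remains to show that $y_u-y_v\le\eta/2$, and we may assume $u<v$.

Move one renewable unit from $u$ to $v$. Such a unit exists by (10) with $j=J$. By (13), the optimal cost rises by at least $y_u-y_v$.

For an upper bound on the rise, keep the set $A_T$. By (2), its queues are unchanged before $u$ and no larger from $v$ onward, so it remains feasible. On $[u,v)$, each $q^\beta$ rises by at most one, and only until the modified queue first vanishes.

By (11), all queues of level $\beta\ge1/\tau$ vanish at some step in $(0,\tau]$, which precedes $u$. By (10), intervals of length $\ell_j$ in $(0,n\tau]$ still have $Y_{\beta_j}\le0$ after the move. As in Step (iii) of Appendix C, for $j\ge1$ and $\beta\ge\beta_j$ the increase therefore lasts fewer than $\ell_j$ steps. At every level it lasts at most $h\tau$ steps. The cost rises by at most
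$$\sum_{j=0}^{J-1}\beta_{j+1}\min\{h\tau,\ell_j\}\le\eta/2 .$$
This proves (15).

*Step (iv): Two futures.* Fix an online algorithm $M$ and an index $i\le N$. Let $E_i$ be the event that $|H_{2i\tau}|\le\Gamma B$ and the next five blocks are lean. Since $H_{2i\tau}$ depends only on the past, (12) gives $\sum_i\mathbb P(E_i)\ge\kappa N$.

Measure time from $2i\tau$. Condition on the random seed of $M$ and on the inputs up to time $5\tau$, and suppose that $E_i$ holds. At least $\kappa B$ test loads arrive in $(2\tau,3\tau]$. Call such a load *early* if $M$ serves it by $4\tau$, and *late* otherwise. The conditioning determines which loads are early.

In the first future, $X(5\tau,6\tau]<-(\Gamma+5D+5)B$. This has conditional probability at least $\kappa$, by the convergence in Step (i).

The written-off sets increase with time, so the oracle's queue at the new origin is contained in that of $M(1)$. By condition 1, the oracle has at most $(\Gamma+5D+5)B$ loads waiting at time $5\tau$. It therefore leaves supply unused at some $w\in(5\tau,6\tau]$, and $y_w=0$. Each of our test loads then has $\phi_k\le4\tau/(8\tau)=1/2$. By (15), every early load has $\Delta_k\ge1/2-\eta/2\ge\eta/2$.

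In the second future, all blocks up to time $m\tau$ are lean. This also has conditional probability at least $\kappa$. A late load has waiting cost at least $\eta$. If it is served by $(m-1)\tau$, then (15) and $\phi_k\le1$ give $\Delta_k\ge\eta/2$. Otherwise its waiting cost is at least $\eta(m-4)\ge2$, so $\Delta_k\ge1$.

Thus, on $E_i$, each of these loads has $\Delta_k$ of conditional expectation at least $\kappa$. Different indices $i$ involve disjoint sets of loads. By (14),
$$\mathbb EW[M_o]-\mathbb EW[M]\ge\kappa B\sum_i\mathbb P(E_i)\ge\kappa BT/\tau\ge\kappa\mu_nT\varepsilon^r .$$
The remaining assertions follow from (1), Theorem 3 and $\mathbb EW[M_o]\le\mu_nT$. ∎

## Appendix E: Proof of Theorem 5

Let $\tilde V$ and $\tilde g$ refer to the supply $S_t+\xi_t$. By Theorem 1,
$$C[M^+(\theta)]\le\sum_t\xi_t+\tilde V(\theta)+\tilde g(\theta).$$
The oracle buys at least $\sum_t(n_t-S_t)$ units, so $\mathbb EC[M_o]\ge\delta T=\mathbb E\sum_t\xi_t$. Concavity gives $\theta\tilde g(\theta)\le\tilde V(\theta)\le\tilde V(1)$. The expected welfare loss is therefore at most $(1+1/\theta)\,\mathbb E\tilde V(1)$.

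The modified supply has mean $\mu_n\ge\sigma/\varepsilon$. Since $|\xi_t-\delta|\le1\le\sigma$, it satisfies the exponential moment bound with a larger constant in place of $\Lambda$. Hence (3) applies, and
$$\mathbb E\tilde V(1)=\int_0^1\mathbb E\tilde g(x)\,dx\le K\sigma T\int_0^1\min\{1,\varepsilon^{r-1}x^{-r/2}\}\,dx .$$
Split the integral at $x=\varepsilon^{1/\alpha}$. It is $O(\varepsilon^{r-1})$ for $\alpha>1$, $O(\varepsilon\log(1/\varepsilon))$ for $\alpha=1$, and $O(\varepsilon^{1/\alpha})$ for $\alpha<1$. Dividing by (4) and using $\sigma=\varepsilon\mu_s$ completes the proof. ∎
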